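# First-Order End-to-End Error Bounds for Diffusion Models with Nonlinear Forward Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiang and Wu bounded the total variation error of a diffusion model with a general Lipschitz forward drift, whose ResNet score is trained on $S$ samples and $N$ time steps. Their bound has order $N^{-1/4}+S^{-1/4}$ and contains a term that does not vanish. For the same forward equations, networks and Euler–Maruyama sampler, we prove the rate $\tilde O(\sqrt d/N+\sqrt{PL/S})$ when the scores are Lipschitz. Here $d$ is the dimension, $P$ the number of parameters and $L$ the depth. Both terms are optimal up to logarithms. Without smoothness of the scores we prove $\tilde O(d/N+\sqrt{PL/S})$. To our knowledge, these first-order rates were previously known only for Gaussian forward transitions.

## 1. Introduction

A diffusion model is built from two processes.

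- *Forward process.* A stochastic differential equation (SDE) carries the data law close to a known prior.
- *Backward process.* A numerical scheme runs this SDE in reverse, with a trained network in place of the unknown score.

Huang, Jiang and Wu [1] analysed training and sampling together. Unlike most of the literature, they allow a nonlinear forward drift. Their total variation (TV) bound decays like $N^{-1/4}+S^{-1/4}$. It also contains the square root of the minimal denoising loss, which stays positive even when the network represents the score exactly.

Much better rates are known for the Ornstein–Uhlenbeck (OU) process, but their proofs use its Gaussian transition kernel. We show that this kernel is not needed. In the following summary we omit the truncation, approximation and optimization errors, and $\tilde O$ hides logarithms and powers of the Lipschitz constant times the horizon.

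- For every $C^1$ Lipschitz forward drift, with Lipschitz true and learned scores, the error is $\tilde O(\sqrt d/N+\sqrt{PL/S})$. We use no second derivative of the drift or of the score, and assume no time regularity of the score.
- With no smoothness of the scores, the error on a graded grid is $\tilde O(d/N+\sqrt{PL/S})$. This covers all data with a second moment after early stopping, and data with finite Fisher information without it.
- The terms $\sqrt d/N$ and $\sqrt{PL/S}$ have matching lower bounds.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. A vector $Y$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\lambda\cdot Y}\le e^{\nu|\lambda|^2/2}$ for all $\lambda$. The constants $C,c>0$ are absolute unless stated otherwise.

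## 2. Related Works

### 2.1 Sampling theory for diffusion models

For the OU process, Girsanov's theorem gives TV bounds of order $N^{-1/2}$ [2, 3], and $\tilde O(\sqrt{d/N})$ under minimal assumptions [4, 5]. For the DDPM sampler, Li and Yan [6] reached $\tilde O(d/N)$, and Jiao, Zhou and Li [7] reached $\tilde O(\sqrt d/N)$ for Lipschitz scores. These are the closest sampling results. Faster rates are available for modified samplers with Gaussian noising [8, 9].

For Euler schemes of general SDEs, first-order bounds are known with a Lipschitz Jacobian and linear dependence on $d$ [10], or for rough drifts in fixed dimension [11]. A $\sqrt d$ bound for the stationary Wasserstein bias under strong log-concavity appears in [12].

### 2.2 Score learning and generalization

Gupta et al. [13] train one network per noise level and use $\tilde O(d^2PL/\epsilon^5)$ samples for TV error $\epsilon$. They observed that the score error should be truncated, and we follow that idea. Gaur et al. [14] obtain $\epsilon^{-4}$ while accounting for optimization. Kumar, Nagaraj and Sarkar [15] use a martingale decomposition across times to get nearly dimension-free bounds for a shared score model under regularity assumptions. Theirs is the closest learning result. Rates for smooth densities appear in [16–18]. All of these works use Gaussian noising.

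### 2.3 Tools taken from earlier work

We use Bismut's integration by parts [19], the forward–backward decomposition of Lyons and Zheng [20], the variational lower bound [21], and coupling by change of measure [22]. Graded grids and the telescoping of Fisher information come from [3–5]. The exponential-moment argument follows [23], and the bit extraction in the lower bound follows [24].

## 3. Score-based diffusion models

### 3.1 Forward SDE and its time reversal

Let
$$dX_t=f(t,X_t)\,dt+dB_t,\qquad X_0\sim p_{\rm data},\quad 0\le t\le T. \tag{1}$$
Write $p_t$ for the law or density of $X_t$, and $s^*(t,\cdot)=\nabla\ln p_t$ for the score, defined through weak derivatives. Set
$$\xi_t=s^*(t,X_t),\qquad J(t)=\|\xi_t\|^2,\qquad b_t=\xi_t-f(t,X_t).$$
Let $\mathcal F_t=\sigma(X_u:u\le t)$ and $\mathcal G_t=\sigma(X_u:u\ge t)$.

If $f$ is Lipschitz in $x$ with linear growth and $\nabla p_t$ is locally integrable on $(0,T]\times\mathbb R^d$, the reversed process is a diffusion with drift $s^*-f$ [25, Theorem 2.3]. That is,
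$$\bar B_t=X_t-X_T-\int_t^Tb_u\,du \tag{2}$$
is a $(\mathcal G_t)$-Brownian motion as $t$ decreases. Lemma 4.1 verifies the hypothesis for every initial law. Integrals against $d\bar B$ are Itô integrals in reversed time.

### 3.2 Training and sampling

Fix a grid $0\le t_0<\dots<t_N=T$, with $I_k=[t_{k-1},t_k]$ and $h_k=t_k-t_{k-1}$. Fix weights $w_k=c_kh_k>0$. Given i.i.d. data $x^{(1)},\dots,x^{(S)}$, the denoising loss is
$$\ell_{N,S}(s)=\frac1S\sum_{i=1}^S\sum_{k=1}^Nw_k\,\mathbb E\Big[\big|s(t_k,X_{t_k})-\nabla\ln p_{t_k}(X_{t_k}\mid X_0)\big|^2\,\Big|\,X_0=x^{(i)}\Big].$$
The Euler–Maruyama sampler draws $Y_N$ from a prior $\pi$ and sets
$$Y_{k-1}=Y_k+w_k(s-f)(t_k,Y_k)+\sqrt{h_k}\,Z_k, \tag{3}$$
with independent standard Gaussian $Z_k$. Let $\check p_s$ be the law of $Y_0$. Its target is $p_{t_0}$, which is $p_{\rm data}$ when $t_0=0$.

**Example 3.1 (noise schedules).** The equation $dx=\mathbf f\,dt+g(t)\,dB$ of [1] becomes (1) in the clock $\int_0^tg^2$, with $f=\mathbf f/g^2$. Their sampler becomes (3), where $w_k$ is the original step length times $g^2$ at the right endpoint. Their loss with weight $g^2$ becomes $\ell_{N,S}$ up to normalization, except that we evaluate it at the times the sampler uses.

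## 4. Main results: generalization and convergence

### 4.1 Assumptions and preliminary results

As in [1], the network is $s_\Theta(t,x)=z^L$, where
$$z^0=x,\qquad z^l=z^{l-1}+\mathrm W^l\psi\big(\mathrm V^lz^{l-1}+\mathrm U^l\boldsymbol e(t)\big).$$
With hidden width $n$ and time embedding $\boldsymbol e(t)\in\mathbb R^{n_e}$, it has $P=Ln(2d+n_e)$ parameters. Fix $\delta\in(0,1)$. We always assume:

- **(A1)** $\mathbb E|X_0|^2<\infty$.
- **(A2)** $f$ and $\nabla_xf$ are continuous, and $|\nabla_xf|\le K$ with $K>0$.
- **(A3)** $\psi$ is Lipschitz with $\psi(0)=0$, $|\boldsymbol e|\le B_e$, and all weight matrices have spectral norm at most $B_\Theta$.

We also assume one of the following.

- **(A4a)** $J(t_0)\le J_0<\infty$, and the grid splits $\int_{t_0}^Tdt/\varrho(t)$ into $N$ equal parts, where
$$\varrho(t)=\min\{\max\{t-t_0,\sigma\},1/K\},\qquad \sigma=\frac{\delta}{N(K+J_0/d)}.$$
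- **(A4b)** For $t\in[t_0,T]$, $p_t>0$ and $s^*(t,\cdot)$ is $K$-Lipschitz. The steps satisfy $h/\varkappa\le h_k\le h$. In this case we put $J_0=Kd$ and let constants depend on $\varkappa$.

Define
$$\bar d=d+K^{-1}\sup_t\|f(t,X_t)\|^2,\qquad \Lambda=KT+\ln\frac{eN(1+J_0/(Kd))}{\delta},$$
$$M=1+\sup_t\|X_t\|,\qquad \Gamma=L\ln(2+\mathrm{Lip}_\psi B_\Theta^2)+\ln\frac{dNSM(1+T)(1+B_e)}{\delta}.$$
Let $\epsilon_N=\bar d\Lambda^2/N$ under (A4a), and $\epsilon_N=\sqrt{\bar d}\,\Lambda^2/N$ under (A4b).

For $t\in I_k$, the error from freezing the exact drift is $c_kb_{t_k}-b_t=a_t+\kappa_t$, where
$$a_t=\xi_{t_k}-\xi_t-f(t_k,X_{t_k})+f(t_k,X_t),\qquad \kappa_t=f(t,X_t)-f(t_k,X_t)+(c_k-1)b_{t_k}.$$
The time variation of the coefficients is measured by
$$\omega=\max_k|c_k-1|+\Big(\sum_kh_k\sup_{t\in I_k}\|\kappa_t\|^2\Big)^{1/2}.$$
It vanishes for time-independent coefficients. In Example 3.1 it is linear in the moduli of continuity of $\mathbf f$ and $g$.

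The intermediate results assume
$$\epsilon_N+\omega\le c_0 \tag{4}$$
for a small constant $c_0$. This implies $c_k\in[\frac12,\frac32]$, $Kh_k\le1$ and $\eta:=2\Lambda/N\le1$.

**Remark 4.1.** If $t_0>0$, (A4a) places no condition on the data, since Lemma 4.1 allows $J_0=4d/\min\{t_0,1/K\}$. We do not assume the uniform bound on the conditional score used in [1]. That bound cannot hold down to $t=0$, because the conditional Fisher information is at least $d^2/\mathbb E[|X_t-X_0|^2\mid X_0]\sim d/t$.

The next four lemmas are proved in Appendix B.

**Lemma 4.1 (scores along the forward process).** Let $r<t$, and let $X_r$ have any law.

(i) Let $\theta$ be affine with $\theta(t)=1$, and suppose $\theta(r)=0$ or $J(r)<\infty$. Then $p_t\in W^{1,1}$ and
$$\xi_t=\mathbb E\Big[\theta(r)\xi_r-\int_r^t\big(\theta'I-\theta(u)\nabla f(u,X_u)\big)^{\!\top}dB_u\,\Big|\,\mathcal G_t\Big].$$

(ii) $\xi_t$ is $4/\min\{t-r,1/K\}$-sub-Gaussian.

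(iii) If $J(r)<\infty$, then $\|\xi_t-\xi_r\|^2\le2(J(r)-J(t))+4K^2d(t-r)$.

**Lemma 4.2 (grid estimates).** Assume (4), and put $\alpha_k^2=\sup_{t\in I_k}\|\xi_t-\xi_{t_k}\|^2+K^2\bar dh_k$.

(a) Under (A4a), let $\varrho_k=\varrho(t_k)$. Let $m$ be the first index with $t_m-t_0\ge\sigma$, or $N$ if there is none. Then $h_k\le\eta\varrho_{k-1}$ and
$$\sum_{k\le m}h_k\alpha_k^2\le\frac{C\delta\bar d\Lambda}{N^2},\qquad \sum_{k>m}\varrho_{k-1}\alpha_k^2\le C\bar d\Lambda. \tag{5}$$
Moreover, for every law of $X_{t_0}$,
$$\sum_{k>m}\varrho_{k-1}\sup_{t\in I_k}\|\xi_t-\xi_{t_k}\|^2\le8d\Lambda. \tag{6}$$

(b) Under (A4b), $J(t)\le Kd$ and $\alpha_k^2\le CK^2\bar dh$.

**Lemma 4.3 (two-sided decomposition).** Assume (4). For $t\in I_k$ we have $a_t=\overrightarrow a_t+\overleftarrow a_t+a^0_t$, where
$$\mathbb E[\overrightarrow a_t\mid\mathcal F_t]=0,\qquad \operatorname{Cov}(\overrightarrow a_t\mid\mathcal F_t)\preceq CK^2h_kI,\qquad \mathbb E[\overleftarrow a_t\mid\mathcal G_{t_k}]=0,$$
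$$\|a_t\|+\|\overrightarrow a_t\|+\|\overleftarrow a_t\|\le C\alpha_k,\qquad \|a_t^0\|\le Kh_k\Big(\sqrt{K\bar d}+\sup_{I_k}\sqrt J\Big).$$

This lemma is the source of the first-order rate. The error $a_t$ has size $\sqrt{h_k}$, but pairing it with a slowly varying weight gains a second factor $\sqrt{h_k}$.

**Lemma 4.4 (covering).** Let $q=1+\mathrm{Lip}_\psi B_\Theta^2$. Every $s_\Theta$ is $q^L$-Lipschitz in $x$. For $\varepsilon>0$ there is a set of at most $(1+4Lq^L(1+B_e)/\varepsilon)^P$ networks that approximates every $s_\Theta$ within $\varepsilon(1+|x|)$.

### 4.2 Learning perspective

For a candidate score $s$, put $\Delta_k=s(t_k,X_{t_k})-\xi_{t_k}$ and
$$\mathcal V_s=\sum_kw_k|\Delta_k|^2,\qquad \mathcal E(s)=\mathbb E\min\{1,\mathcal V_s\},\qquad \widehat{\mathcal R}(s)=\ell_{N,S}(s)-\ell_{N,S}(s^*).$$
Let $\mathcal A=\min_\Theta\mathbb E\mathcal V_{s_\Theta}$ be the approximation error, and $\ell^*_{N,S}=\min_\Theta\ell_{N,S}(s_\Theta)$.

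**Theorem 4.5 (generalization).** Assume (4), and let $\epsilon_S^2=P\Gamma/S+\bar d\Lambda/N^2$. With probability at least $1-\delta$, both of the following hold.

(i) $\mathcal E(s_\Theta)\le C\big(\widehat{\mathcal R}(s_\Theta)_++\epsilon_S^2\big)$ for all $\Theta$.

(ii) $\ell^*_{N,S}-\ell_{N,S}(s^*)\le C(\mathcal A/\delta+\epsilon_S^2)$.

### 4.3 Sampling perspective

**Theorem 4.6 (first-order sampling).**

(a) Under (A4a), for every measurable $s$,
$$\mathrm{TV}(\check p_s,p_{t_0})\le\mathrm{TV}(\pi,p_T)+C\big(\epsilon_N+\omega+\sqrt{\mathcal E(s)}\big).$$

(b) Under (A4b), for every $s$ that is $K$-Lipschitz in $x$,
$$\mathrm{TV}(\check p_s,p_{t_0})\le\mathrm{TV}(\pi,p_T)+C\epsilon_N+C\sqrt\Lambda\big(\omega+\sqrt{\mathcal E(s)}\big).$$

Our main result combines the two theorems.

**Theorem 4.7 (end-to-end error).** Assume (A1)–(A3). With probability at least $1-\delta$ the following holds.

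(a) Under (A4a), for all $\Theta$,
$$\mathrm{TV}(\check p_{s_\Theta},p_{t_0})\le\underbrace{\mathrm{TV}(\pi,p_T)}_{\text{truncation}}+\underbrace{C\Big(\frac{\bar d\Lambda^2}N+\omega\Big)}_{\text{discretization}}+\underbrace{C\sqrt{\frac{P\Gamma}S}}_{\text{generalization}}+\underbrace{C\sqrt{\widehat{\mathcal R}(s_\Theta)_+}}_{\text{training}}.$$

(b) Under (A4b), for all $\Theta$ such that $s_\Theta$ is $K$-Lipschitz in $x$,
$$\mathrm{TV}(\check p_{s_\Theta},p_{t_0})\le\mathrm{TV}(\pi,p_T)+C\frac{\sqrt{\bar d}\,\Lambda^2}N+C\sqrt\Lambda\Big(\omega+\sqrt{\frac{P\Gamma}S}+\sqrt{\widehat{\mathcal R}(s_\Theta)_+}\Big).$$

In both bounds, $\widehat{\mathcal R}(s_\Theta)_+$ may be replaced by $\big(\ell_{N,S}(s_\Theta)-\ell^*_{N,S}\big)+\mathcal A/\delta$.

**Theorem 4.8 (lower bounds).** Let $t_0=0$ and $w_k=h_k$.

(i) Let $f(x)=-x/2$, $p_{\rm data}=\pi=\mathcal N(0,I)$ and $T\ge1$. On every grid with steps at most $1$,
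$$\mathrm{TV}(\check p_{s^*},p_{\rm data})\ge c\min\{1,\sqrt d/N\}.$$

(ii) Let $f(x)=(-x_1/2,0,\dots,0)$, $K=4$, $\psi=\mathrm{ReLU}$ and $\boldsymbol e(t)=(1,e^{-t/2})$. Let $d\ge8$, $n\ge4d$, $L\ge C_0\ln n$ and $B_\Theta=B_0$, for suitable absolute constants $C_0,B_0$. For all $S$ and $T$ there are a prior $\pi$ and a finite family $\mathcal P$ of data laws such that every estimator $\hat p$ based on $S$ samples satisfies
$$\max_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p)\ge c\min\{1,\sqrt{PL/S}\}.$$
Each law in $\mathcal P$ has $K$-Lipschitz scores, $\bar d\le d+1$, $\mathrm{TV}(\pi,p_T)\le e^{-T/2}$ and $\ln M\le C(L+\ln(S+T))$. For each of them, some $K$-Lipschitz $s_\Theta$ has $\mathbb E\mathcal V_{s_\Theta}\le S^{-2}$ on every grid.

**Remark 4.2 (sharpness).** Both rates in Theorem 4.7(b) are thus optimal up to logarithms. On the family in (ii), take $\delta=1/S$, $T=\ln S$ and $N=dS$. Theorem 4.7(a) then bounds the risk of the empirical minimizer by $C\sqrt{P(L+\ln S)/S}$, which is minimax up to an absolute constant when $L\ge\ln S$. We do not prove that the factor $\bar d$ in part (a) is necessary.

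**Remark 4.3 (comparison with prior work).** Part (b) covers the setting of [1] once $K$ is enlarged to dominate $q^L$ and the Lipschitz constant of the true score. It improves $N^{-1/4}$ to $N^{-1}$ and $S^{-1/4}$ to $S^{-1/2}$, up to logarithms. It also subtracts the irreducible loss $\ell_{N,S}(s^*)$. Part (a) drops both Lipschitz conditions on the scores, and its dependence on the depth is polynomial. Theorem 4.6 extends the rates of [6, 7] from Gaussian noising to every drift satisfying (A2), and it needs only the truncated score error.

## 5. Proofs

### 5.1 Proof of the result in Section 4.2

**Proof of Theorem 4.5.**

*Step 1: martingale form of the loss.* Let
$$\zeta_k=-\int_{I_k}\big(I-(u-t_{k-1})\nabla f(u,X_u)\big)^{\!\top}dB_u,\qquad \bar\zeta_k=\zeta_k-h_k\xi_{t_k}.$$
These are functions of the path on $I_k$. Apply Lemma 4.1(i) to the initial law $p_{\rm data}$ and to point masses. This gives
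$$\mathbb E[\bar\zeta_k\mid\mathcal G_{t_k}]=0,\qquad \mathbb E[\zeta_k\mid X_0,X_{t_k}]=h_k\nabla\ln p_{t_k}(X_{t_k}\mid X_0),$$
and $\|\bar\zeta_k\|^2\le\|\zeta_k\|^2\le4dh_k$. Write $\widehat{\mathbb E}Y=S^{-1}\sum_i\mathbb E[Y\mid X_0=x^{(i)}]$. Expanding the squares,
$$\widehat{\mathcal R}(s)=\widehat{\mathbb E}\mathcal L_s,\qquad \mathcal L_s=\mathcal V_s-2\sum_kc_k\Delta_k\cdot\bar\zeta_k.$$

*Step 2: the noise is nearly sub-Gaussian.* By (1) and (2),
$$\bar\zeta_k=(\bar B_{t_{k-1}}-\bar B_{t_k})+\int_{I_k}(\xi_u-\xi_{t_k})\,du+\int_{I_k}(u-t_{k-1})\nabla f^\top dB_u.$$
Write $\bar\zeta_k=y_k+z_k$, where $y_k$ is the first term under (A4a) and the first two terms under (A4b). Given $\mathcal G_{t_k}$, the centered version of $y_k$ is $Ch_k$-sub-Gaussian. Under (A4b) this follows from Lemma A.2.

Let $\zeta_k'$ and $\zeta_k''$ be the versions of $y_k+z_k1_{\{|z_k|^2\le h_k\}}$ and $z_k1_{\{|z_k|^2>h_k\}}$ centered given $\mathcal G_{t_k}$. Then $\bar\zeta_k=\zeta_k'+\zeta_k''$. By Hoeffding's lemma and Cauchy–Schwarz, $\zeta_k'$ is conditionally $Ch_k$-sub-Gaussian. We claim that
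$$R:=\sum_k|\zeta_k''|^2/h_k\quad\text{satisfies}\quad\mathbb ER\le C\delta\bar d\Lambda/N^2. \tag{7}$$

Under (A4a), the indices $k\le m$ contribute at most $C\sum_{k\le m}h_k\alpha_k^2$, which is covered by (5). In all other cases $z_k$ is $\tilde\eta h_k$-sub-Gaussian. Here $\tilde\eta=36\eta$ under (A4a), by Lemma 4.1(ii), and $\tilde\eta=(Kh)^2$ under (A4b). In both cases (4) gives $1/(8\tilde\eta)\ge d+3\Lambda$. Lemma A.1 then yields $\|\zeta_k''\|^2/h_k\le e^{-3\Lambda}\le\delta/N^3$. This proves (7).

*Step 3: an exponential inequality.* Let $\mathcal M_s=\sum_kc_k\Delta_k\cdot\zeta_k'$. Conditioning successively on $\mathcal G_{t_1},\mathcal G_{t_2},\dots$ gives $\mathbb E\exp(\lambda\mathcal M_s-C_1\lambda^2\mathcal V_s)\le1$ for all real $\lambda$. Take $\lambda_0=1/(64C_1)$. By Cauchy–Schwarz,
$$\mathbb E\exp\big(-\lambda_0(\tfrac14\mathcal V_s\pm2\mathcal M_s)\big)\le\big(\mathbb Ee^{-\lambda_0\mathcal V_s/4}\big)^{1/2}\le e^{-c\mathcal E(s)}.$$
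By Jensen's inequality, the same bound holds after conditioning the exponent on $X_0$. Hence, for each fixed $s$ and each sign, with probability at least $1-e^{-x}$,
$$\widehat{\mathbb E}\big[\tfrac14\mathcal V_s\pm2\mathcal M_s\big]\ge c\,\mathcal E(s)-Cx/S. \tag{8}$$
We also have, on every path,
$$2\Big|\sum_kc_k\Delta_k\cdot\zeta_k''\Big|\le\tfrac14\mathcal V_s+8R. \tag{9}$$

*Step 4: uniformity.* Take the net of Lemma 4.4 with $\varepsilon=\delta/(SM\sqrt{dNT})$. The logarithm of its size is at most $CP\Gamma$. Put
$$R'=\varepsilon^2\sum_kw_k(1+|X_{t_k}|)^2+2\varepsilon\sum_kc_k(1+|X_{t_k}|)\,|\bar\zeta_k|,$$
so that $\mathbb ER'\le C\delta/S$. Let $\bar s$ be the net point for $s=s_\Theta$. Using $|x+y|^2\ge\frac12|x|^2-|y|^2$ and (9),
$$\mathcal L_s\ge\tfrac14\mathcal V_{\bar s}-2\mathcal M_{\bar s}-8R-R',\qquad \mathcal E(s)\le2\mathcal E(\bar s)+C/S.$$
By Markov's inequality, $\widehat{\mathbb E}[8R+R']\le C\epsilon_S^2$ outside an event of probability $\delta/4$. A union bound in (8) over the net, with total failure probability $\delta/4$, now gives (i).

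For (ii), let $s$ attain $\mathcal A$. By (9),
$$\mathcal L_s\le-(\tfrac14\mathcal V_s+2\mathcal M_s)+\tfrac32\mathcal V_s+8R.$$
Apply (8) to the first term and Markov's inequality to the second, each with failure probability $\delta/4$. ∎

### 5.2 Proofs of the results in Section 4.3

In Theorem 4.6 we may assume (4), since otherwise the bounds are trivial. Replacing $\pi$ by $p_T$ costs $\mathrm{TV}(\pi,p_T)$. Let $Q$ be the resulting output law, and write $\mathcal V=\mathcal V_s$ and $\mathcal E=\mathcal E(s)$. The indicator
$$\chi_k=1\Big\{\sum_{j\ge k}w_j|\Delta_j|^2\le1\Big\}$$
is $\mathcal G_{t_k}$-measurable, and
$$\sum_kw_k\|\chi_k\Delta_k\|^2\le\mathcal E,\qquad \mathbb P(\chi_k=0)\le\mathbb P(\mathcal V>1)\le\mathcal E. \tag{10}$$

**Proof of Theorem 4.6(a).**

*Step 1: linearizing the likelihood ratio.* For $t\in I_k$ let $D_t=c_k\chi_k\Delta_k+\kappa_t+a_t$. On $\{\mathcal V\le1\}$, $b_t+D_t$ is the drift of (3). Put
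$$\mathcal M=\int_{t_0}^TD_t\cdot d\bar B_t,\qquad \langle\mathcal M\rangle=\int_{t_0}^T|D_t|^2dt.$$

Stop $\mathcal M$, in reversed time, when its bracket reaches $j$, and apply Girsanov's theorem. Under the new measure, the chain (3) started at $X_T$ and driven by the new Brownian motion has output law $Q$. Its output equals $X_{t_0}$ on $\{\mathcal V\le1,\langle\mathcal M\rangle<j\}$. Let $j\to\infty$. For every Borel set $A$, writing $1_A$ for $1_A(X_{t_0})$, we get
$$Q(A)\ge\mathbb E\big[1_A1_{\{\mathcal V\le1\}}e^{\mathcal M-\langle\mathcal M\rangle/2}\big].$$
Now use $e^x\ge1+x$ and $2\mathbb E[1_{\{\mathcal V>1\}}|\mathcal M|]\le\mathcal E+\mathbb E\langle\mathcal M\rangle$. This gives
$$p_{t_0}(A)-Q(A)\le\tfrac32\mathcal E+\mathbb E\langle\mathcal M\rangle+|\mathbb E[1_A\mathcal M]|.$$
Let $\mathcal M^\circ=\int_{t_m}^Ta_t\cdot d\bar B_t$. By (5), (10) and Lemma 4.3,
$$\|\mathcal M-\mathcal M^\circ\|^2\le C(\mathcal E+\omega^2+\epsilon_N^2),\qquad \|\mathcal M^\circ\|^2\le C\eta\bar d\Lambda\le C\epsilon_N.$$
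It remains to prove that $|\mathbb E[1_A\mathcal M^\circ]|\le C\epsilon_N$. Cauchy–Schwarz would give only $\sqrt{\epsilon_N}$.

*Step 2: tilting the data.* Let $\phi=1+\frac12(1_A-p_{t_0}(A))\in[\frac12,\frac32]$ and $\mathbb P'=\phi\,\mathbb P$. Under $\mathbb P'$, the process $X$ solves (1) on $[t_0,T]$ from a different initial law. Let $\xi_t'$ be its score evaluated at $X_t$, and set
$$v_t=\xi_t'-\xi_t,\qquad u_t=\mathbb E[\phi\mid\mathcal G_t],\qquad G_t=u_tv_t.$$
All three are functions of $X_t$. By (2) under $\mathbb P'$, the process $\bar B_t-\int_t^Tv_r\,dr$ is a reversed $\mathbb P'$-Brownian motion. Therefore
$$\tfrac12\mathbb E[1_A\mathcal M^\circ]=\mathbb E'\mathcal M^\circ=\int_{t_m}^T\mathbb E'[a_t\cdot v_t]\,dt=\int_{t_m}^T\mathbb E[a_t\cdot G_t]\,dt. \tag{11}$$

Let $H=\int_{t_m}^T\|v_t\|^2dt$, which is finite by Lemma 4.1(ii). The same reasoning gives
$$\tfrac12H\le\mathbb E'\int_{t_m}^T|v_t|^2dt=\mathbb E\Big[(\phi-1)\int_{t_m}^Tv_t\cdot d\bar B_t\Big]\le\tfrac12\sqrt H.$$
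So $H\le1$ and $\int_{t_m}^T\|G_t\|^2dt\le C$.

*Step 3: the weight varies slowly.* Let $\gamma_k=\sup_{t\in I_k}\|G_t-G_{t_k}\|$. We claim that
$$\sum_{k>m}\varrho_{k-1}\gamma_k^2\le Cd\Lambda. \tag{12}$$
Write $G_t-G_{t_k}=u_t(v_t-v_{t_k})+(u_t-u_{t_k})v_{t_k}$. For the first term, apply (6) under both $\mathbb P$ and $\mathbb P'$, and use $\mathbb P\le2\mathbb P'$.

For the second term, split according to whether $\varrho_{k-1}|\xi_{t_k}|^2$ exceeds $32(d+\Lambda)$, and do the same for $\xi'_{t_k}$. Lemmas 4.1(ii) and A.1 give
$$\varrho_{k-1}\|(u_t-u_{t_k})v_{t_k}\|^2\le C(d+\Lambda)\|u_{t_{k-1}}-u_{t_k}\|^2+Ce^{-\Lambda}.$$
Since $u$ is a bounded reversed martingale, $\sum_k\|u_{t_{k-1}}-u_{t_k}\|^2\le1$. Also $Ne^{-\Lambda}\le1$. This proves (12).

*Step 4: conclusion.* Let $k>m$ and $t\in I_k$. By Lemma 4.3, $\overrightarrow a_t$ is orthogonal to $G_t$, and $\overleftarrow a_t$ is orthogonal to $G_{t_k}$. Since $J\le4d/\varrho_{k-1}$ on $I_k$,
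$$|\mathbb E[a_t\cdot G_t]|\le C\alpha_k\gamma_k+C\eta\sqrt{\bar d/\varrho_{k-1}}\,\|G_t\|.$$
Integrate in $t$ and use $h_k\le\eta\varrho_{k-1}$, Cauchy–Schwarz, (5) and (12). The right side of (11) is then at most $C\eta\bar d\Lambda+C\eta\sqrt{\bar d\Lambda}\le C\epsilon_N$ in absolute value. ∎

**Proof of Theorem 4.6(b).** The term $\mathbb E\langle\mathcal M\rangle$ above is linear in $d$, so we now use the semigroup of the scheme instead. By mollification we may assume that $\beta_k=c_k(s-f)(t_k,\cdot)$ is $C^1$. It is $3K$-Lipschitz. Let $\mathsf H_\tau$ denote convolution with $\mathcal N(0,\tau I)$, and define
$$Q_k\varphi(x)=(\mathsf H_{h_k}\varphi)(x+h_k\beta_k(x)).$$
Fix a continuous $U_0:\mathbb R^d\to[0,1]$ and let $U_k=Q_kU_{k-1}$. Put $\rho_k=\min\{t_k-t_0,1/K\}$. Then $\sum_{k\ge1}h/\rho_k\le C\Lambda$ and $Kh\le C\Lambda/N$.

*Step 1: smoothing in Frobenius norm.* For bounded vector-valued $\varphi$, $0<\tau\le h$ and $j\le k$, we claim that
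$$|\nabla\mathsf H_\tau Q_k\cdots Q_{j+1}\varphi|_F\le C\ell^{-1/2}\sup|\varphi|,\qquad \ell=\min\{\tau+t_k-t_j,1/K\}. \tag{13}$$

Let $\mu_x$ be the final law of this chain started at $x$. Choose initial steps of total duration $\ell'\in[\ell,2/K]$. Add to the chain a shift that decreases linearly from $y-x$ to $0$ over these steps. The result is the chain started at $y$ with an extra predictable drift, of size at most $(1/\ell'+3K)|x-y|\le7|x-y|/\ell'$.

The Gaussian likelihood ratio that removes this drift has second moment at most $e^{49|x-y|^2/\ell'}$. Hence, for each component $\varphi_i$,
$$|\mu_y\varphi_i-\mu_x\varphi_i|^2\le\big(e^{49|x-y|^2/\ell}-1\big)\,\mu_x(\varphi_i^2).$$
Let $y\to x$ and sum over $i$ to obtain (13).

*Step 2: a dimension-free Hessian bound.* By (13) and the chain rule, $|\nabla U_k|\le C\rho_k^{-1/2}$ for $k\ge1$. For $k\ge2$ we also have
$$\nabla U_k=Q_k\nabla U_{k-1}+r_k,\qquad |r_k|\le CKh\rho_k^{-1/2}.$$
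We deduce that, for $k\ge1$ and $0<\tau\le h$,
$$|\nabla^2\mathsf H_\tau U_k|_F\le C\rho_k^{-1}\sqrt{h/\tau}. \tag{14}$$
If $\rho_k\le4h$, apply (13) with $j=k$ to $\varphi=\nabla U_k$. Otherwise choose $j$ with $t_k-t_j\in[\rho_k/4,\rho_k/2]$. Then $\rho_j\ge\rho_k/2$, and
$$\nabla U_k=Q_k\cdots Q_{j+1}\nabla U_j+\sum_{i=j+1}^kQ_k\cdots Q_{i+1}r_i.$$
Applying (13) to each term bounds the left side of (14) by
$$C\rho_k^{-1}+CK\rho_k^{-1/2}\big(h/\sqrt\tau+\sqrt{\rho_k}\big).$$
Since $K\le1/\rho_k$, this proves (14).

*Step 3: telescoping.* For $t\in I_k$ put $\tau=t-t_{k-1}$ and
$$G_t=(\nabla\mathsf H_\tau U_{k-1})\big(X_t+\tau\beta_k(X_{t_k})\big).$$
By (13), $|G_t|\le C\sqrt{h/(\tau\rho_k)}$. Apply Itô's formula in reversed time to $(\mathsf H_\tau U_{k-1})(X_t+\tau\beta_k(X_{t_k}))$. The heat equation cancels the second-order term, so
$$\mathbb E\big[\chi_k\big(U_k(X_{t_k})-U_{k-1}(X_{t_{k-1}})\big)\big]=\int_{I_k}\mathbb E[\chi_kG_t\cdot(c_k\Delta_k+\kappa_t+a_t)]\,dt.$$
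The indicators $\chi_k$ are monotone in $k$. The sum of the left sides therefore differs from $\int U_0\,dQ-\int U_0\,dp_{t_0}$ by at most $\mathbb P(\mathcal V>1)\le\mathcal E$.

Note that $\int_{I_k}\sqrt{h/\tau}\,dt\le2h$. By (10) and Cauchy–Schwarz, the terms with $\Delta_k$ and $\kappa_t$ sum to at most $C\sqrt\Lambda(\sqrt{\mathcal E}+\omega)$. The term with $a_t$ and $k=1$ is at most $C\sqrt h\,\alpha_1\le CKh\sqrt{\bar d}$.

*Step 4: the freezing error.* Let $k\ge2$. By (14), $G_t$ is a function of $(X_t,X_{t_k})$ whose two partial Jacobians have Frobenius norm at most $C\rho_k^{-1}\sqrt{h/\tau}$. Both the forward and the reversed equation have $2K$-Lipschitz drift. Lemma A.2, applied in each direction, gives
$$\big\|G_t-\mathbb E[G_t\mid\mathcal F_t]\big\|+\big\|G_t-\mathbb E[G_t\mid\mathcal G_{t_k}]\big\|\le C\sqrt h\,\rho_k^{-1}\sqrt{h/\tau}. \tag{15}$$
We treat the three parts of Lemma 4.3 in turn.

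- Against $\overleftarrow a_t$, replace $G_t$ by $\mathbb E[G_t\mid\mathcal G_{t_k}]$. This costs $C\alpha_k$ times (15), and the remaining expectation is zero.
- Against $\overrightarrow a_t$, replace $G_t$ by $\mathbb E[G_t\mid\mathcal F_t]$ at the same cost. The remaining scalar product has mean zero and $L^2$ norm at most $CK\sqrt h\sup|G_t|$. By (10), its expectation against $\chi_k$ is at most $CK\sqrt{h\mathcal E}\sup|G_t|$.
- Finally, $\|a_t^0\|\le2Kh\sqrt{K\bar d}$.

Using $\alpha_k\le CK\sqrt{\bar dh}$ and $K\rho_k\le1$, we obtain
$$|\mathbb E[\chi_kG_t\cdot a_t]|\le C\rho_k^{-1}\sqrt{h/\tau}\,\big(Kh\sqrt{\bar d}+\sqrt{Kh\mathcal E}\big).$$
The total over all steps is at most $C\Lambda(Kh\sqrt{\bar d}+\sqrt{Kh\mathcal E})$. By (4), this is at most $C\epsilon_N+C\sqrt{\Lambda\mathcal E}$. Taking the supremum over $U_0$ finishes the proof. ∎

**Proof of Theorem 4.7.** If (4) fails, the bounds are trivial. Otherwise insert Theorem 4.5(i) into Theorem 4.6, and note that $\sqrt\Lambda\sqrt{\bar d\Lambda}/N\le\epsilon_N$. The last assertion follows from Theorem 4.5(ii). ∎

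**Proof of Theorem 4.8.** (i) Here $Y_{k-1}=(1-h_k/2)Y_k+\sqrt{h_k}Z_k$. So $Y_0\sim\mathcal N(0,vI)$, where
$$v-1=\sum_k\frac{h_k^2}4\prod_{j<k}(1-h_j/2)^2\ge\frac1{4N}\Big(\sum_kh_ke^{-t_{k-1}}\Big)^2\ge\frac cN.$$
By [26, Theorem 1.1], the TV distance to $\mathcal N(0,I)$ is at least $c\min\{1,\sqrt d(v-1)\}$.

(ii) Let $\mathcal I=[n_1]\times[n_2]\times[n_3]$, where $n_1=\lfloor n/4\rfloor\lfloor L/4\rfloor$, $n_2=d-7$ and $n_3=\lfloor L/8\rfloor$. Then $|\mathcal I|\ge cPL$. Put $\epsilon=\min\{1,\sqrt{|\mathcal I|/S}\}$ and $D=C_2^LS^2(1+T)^2$, with $C_2$ large. Define the disjoint cells
$$\mathcal C_i=\{x:|x_{j+1}/D-i_j|\le\tfrac14,\ j=1,2,3\},\qquad i\in\mathcal I.$$

*Step 1: a network that stores $|\mathcal I|$ bits.* Fix $\mathsf b\in\{0,1\}^{\mathcal I}$. We construct
$$s_\Theta(t,x)=\big(-x_1+\epsilon\min\{o(x),e^{-t/2}\},0,\dots,0\big),\qquad o\ge0,\quad o=\mathsf b_i\text{ on }\mathcal C_i. \tag{16}$$
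Let $\lambda$ be the trapezoid, made of four ReLUs, that equals $1$ on $|u|\le\frac14$ and $0$ on $|u|\ge\frac12$. Let
$$\varsigma(r)=2\psi(r-\tfrac14)-2\psi(r-\tfrac34),\qquad r_{ij}=3\sum_l\mathsf b_{ijl}4^{-l}.$$
On such numbers, $\varsigma$ reads the first bit and $r\mapsto4r-3\varsigma(r)$ deletes it. Use coordinates $5,\dots,d$ as registers $y_1,\dots,y_{n_2},r,z,o$.

1. Clear the registers in one layer, using $u=\psi(u)-\psi(-u)$.
2. Set $y_j\leftarrow\sum_ir_{ij}\lambda(x_2/D-i)$, in $\lfloor L/4\rfloor$ layers.
3. Set $y_j\leftarrow y_j+\lambda(x_3/D-j)-1$, and then $r\leftarrow\sum_j\psi(y_j)$. On $\mathcal C_i$ we now have $r=r_{i_1i_2}$.
4. For $l=1,\dots,n_3$, set $(r,z)\leftarrow\big(r+3\psi(r)-3\varsigma(r),\ \varsigma(r)+\lambda(x_4/D-l)-1\big)$, and then $o\leftarrow o+\psi(z)$.
5. Produce (16) in one layer, using $\min\{o,e^{-t/2}\}=o-\psi(o-e^{-t/2})$.

To bound the norms, let $\vartheta=2^{-\lceil4\log_2(nL)\rceil}$. Store the $y_j$ multiplied by $\vartheta$, and $r,z,o$ multiplied by $\vartheta^2$. Units that read only $x_2,x_3,x_4$ and constants have unscaled weights at most $nL$. By homogeneity, their incoming and outgoing weights can each be multiplied by a factor at most $\sqrt\vartheta$, so these blocks have norm at most $1$. The sum in item 3 has outgoing norm at most $\vartheta\sqrt d$. All other blocks have boundedly many bounded entries in each row and column. So all norms are at most an absolute constant $B_0$.

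Before item 5, restore $o$ with $2\log_2(1/\vartheta)$ doubling layers. The depth is at most $L/2+C\ln(nL)\le L$. By Lemma 4.4 applied with $D=1$, the function $o$ is $(1+B_0^2)^L/D$-Lipschitz. Hence $s_\Theta$ is $2$-Lipschitz.

*Step 2: the family.* Let $v=nLD$. Let $p^{\mathsf b}$ be the uniform mixture, over $i\in\mathcal I$, of the Gaussians $\mathcal N(\mu_i(0),\Sigma_0)$, where
$$\mu_i(t)=(\epsilon e^{-t/2}\mathsf b_i,Di_1,Di_2,Di_3,0,\dots,0),\qquad \Sigma_t=\operatorname{diag}(1,v+t,\dots,v+t).$$
At time $t$ the components are $\mathcal N(\mu_i(t),\Sigma_t)$. Let $\iota$ be the component label. Then
$$\nabla^2\ln p_t(x)=-\Sigma_t^{-1}+\operatorname{Cov}\big(\Sigma_t^{-1}\mu_\iota(t)\mid X_t=x\big).$$
Since $|\Sigma_t^{-1}\mu_i(t)|\le2$, the scores are $4$-Lipschitz. Let $\pi$ be the time-$T$ law for $\mathsf b=0$. The bounds on $\mathrm{TV}(\pi,p_T)$, $\bar d$ and $M$ follow from these formulas.

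The true score is the conditional mean of the component score. By Jensen's and Chebyshev's inequalities,
$$\|s_\Theta(t,X_t)-\xi_t\|^2\le\frac dv+\mathbb P(X_t\notin\mathcal C_\iota)\le\frac1D+\frac{48(v+T)}{D^2}.$$
Thus $\mathbb E\mathcal V_{s_\Theta}\le S^{-2}$ when $C_2$ is large.

*Step 3: testing.* Each component gives its own cell mass at least $\frac34$, and $\mathrm{TV}(\mathcal N(0,1),\mathcal N(\epsilon,1))\ge\epsilon/3$. The difference $p^{\mathsf b}-p^{\mathsf b'}$ factors into a function of $x_1$ and a function of the other coordinates, so
$$\mathrm{TV}(p^{\mathsf b},p^{\mathsf b'})\ge\frac{\epsilon}{6|\mathcal I|}\,\#\{i:\mathsf b_i\ne\mathsf b_i'\}.$$
If $\mathsf b$ and $\mathsf b'$ differ in one bit, convexity bounds the KL divergence between the $S$-sample laws by $S\epsilon^2/(2|\mathcal I|)\le\frac12$. By Assouad's lemma [27, Theorem 2.12], every estimator of $\mathsf b$ has worst-case expected Hamming error at least $|\mathcal I|/4$. Applying this to the member of the family nearest to $\hat p$ gives risk at least $\epsilon/48$. ∎

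## 6. Conclusion

For every $C^1$ Lipschitz forward drift, the Euler–Maruyama sampler converges at first order in total variation, and discrete-time denoising score matching generalizes at rate $\sqrt{PL/S}$. For Lipschitz scores both rates are optimal up to logarithms. As in [1], the optimization gap remains a separate term, and the loss uses the exact forward process. Bounds on $\mathcal A$ depend on the data class and are not addressed here.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** If $Y\in\mathbb R^d$ is $\nu$-sub-Gaussian, then $\|Y\|^2\le d\nu$ and
$$\mathbb E\big[|Y|^21_{\{|Y|^2>a\nu\}}\big]\le8\nu\,2^{d/2}e^{-a/8}.$$

*Proof.* Expanding at $\lambda=0$ gives the first bound. Averaging over $\lambda\sim\mathcal N(0,I/(2\nu))$ gives $\mathbb Ee^{|Y|^2/(4\nu)}\le2^{d/2}$. Now use $y1_{\{y>a\}}\le8e^{y/4-a/8}$. ∎

**Lemma A.2.** Let $Y$ be a function of a Brownian path that is $\sqrt\nu$-Lipschitz along Cameron–Martin directions. Then $Y-\mathbb EY$ is $\nu$-sub-Gaussian, and every vector-valued $C^1$ function $\varphi$ satisfies
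$$\|\varphi(Y)-\mathbb E\varphi(Y)\|^2\le\nu\sup|\nabla\varphi|_F^2.$$

These are the Gaussian concentration and Poincaré inequalities [28], the second applied to each component. By Grönwall's inequality, the solution of an SDE with unit noise and $2K$-Lipschitz drift, started at a point, has this property with $\nu=Ch$, uniformly up to time $h\le1/K$.

## Appendix B. Proofs of the preliminary lemmas

**Proof of Lemma 4.1.** (i) Fix $v\in\mathbb R^d$. The process $X_u+\varepsilon\theta(u)v$ solves (1) with the bounded extra drift
$$g_u=\varepsilon\theta'v+f(u,X_u)-f(u,X_u+\varepsilon\theta(u)v).$$
Let $Z_\varepsilon=\exp(-\int_r^tg\cdot dB-\frac12\int_r^t|g|^2du)$, and let $\mathsf P$ be the transition operator from $r$ to $t$. For $\varphi\in C_c^\infty$, Girsanov's theorem gives
$$\mathbb E[\varphi(X_t+\varepsilon v)Z_\varepsilon]=\mathbb E[\mathsf P\varphi(X_r+\varepsilon\theta(r)v)].$$
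As $\varepsilon\to0$, $g_u/\varepsilon$ converges boundedly to $(\theta'I-\theta\nabla f)v$. On the right we differentiate $p_r\in W^{1,1}$ if $\theta(r)\ne0$. This yields
$$\mathbb E[v\cdot\nabla\varphi(X_t)]=-\mathbb E\Big[\varphi(X_t)\,v\cdot\Big(\theta(r)\xi_r-\int_r^t(\theta'I-\theta\nabla f)^\top dB\Big)\Big].$$
A finite measure whose distributional gradient is a finite measure has a density. So $p_t\in W^{1,1}$, and (i) holds with conditioning on $X_t$. By the Markov property we may condition on $\mathcal G_t$ instead.

(ii) Apply (i) on $[t-\ell,t]$, with $\ell=\min\{t-r,1/K\}$ and $\theta(t-\ell)=0$. The integrand has norm at most $2/\ell$, so the integral is $4/\ell$-sub-Gaussian. Conditioning preserves this bound.

(iii) Take $\theta\equiv1$ and let $\mathsf N=\int_r^t\nabla f^\top dB$. Then $\xi_t$ is an orthogonal projection of $\xi_r+\mathsf N$, and $\mathsf N$ is orthogonal to $\xi_r$. Hence
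$$\|\xi_r+\mathsf N-\xi_t\|^2=J(r)+\|\mathsf N\|^2-J(t).$$
Conclude with $\|\mathsf N\|^2\le K^2d(t-r)$. ∎

**Proof of Lemma 4.2.** (a) We have $\int_{t_0}^Tdt/\varrho\le1+\ln\frac1{K\sigma}+KT=\Lambda$. So $h_k\le(\varrho_{k-1}+h_k)\Lambda/N$, which gives $h_k\le\eta\varrho_{k-1}$. By Lemma 4.1(iii), $J(t)-2K^2dt$ is nonincreasing. Hence
$$\sup_{t\in I_k}\|\xi_t-\xi_{t_k}\|^2\le2\big(J(t_{k-1})-J(t_k)\big)+4K^2dh_k.$$
For $k\le m$ we have $h_k\le\eta\sigma$, and $t_m-t_0\le2\sigma$. Telescoping bounds the first sum in (5) by $10\eta\sigma(J_0+K\bar d)\le20\delta\bar d\Lambda/N^2$.

Suppose $m<N$. For $k\ge m$ and every initial law, $J(t_k)\le4d/\varrho_k$. Summation by parts gives
$$\sum_{k>m}\varrho_{k-1}\big(J(t_{k-1})-J(t_k)\big)\le4d\Big(1+\sum_{k>m}\frac{\varrho_k-\varrho_{k-1}}{\varrho_k}\Big)\le4d\Big(1+\ln\frac1{K\sigma}\Big).$$
Together with $K\varrho_{k-1}\le1$, this proves (6) and the second bound in (5).

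(b) Integrating $p_t(x+\lambda)\ge p_t(x)e^{\lambda\cdot s^*(t,x)-K|\lambda|^2/2}$ over $x$ shows that $\xi_t$ is $K$-sub-Gaussian. So $J(t)\le Kd$. With $\mathsf N=\int_t^{t_k}\nabla f^\top dB$, the projection property gives
$$\|\xi_t+\mathsf N-\xi_{t_k}\|\le\|\xi_t+\mathsf N-s^*(t,X_{t_k})\|\le\|\mathsf N\|+K\|X_t-X_{t_k}\|.$$
Finally, $\|X_t-X_{t_k}\|\le2\sqrt{\bar dh_k}$ whenever $Kh_k\le1$. ∎

**Proof of Lemma 4.3.** Let $F=f(t_k,\cdot)$, and suppose first that $F$ is smooth. Apply Itô's formula to $F(X_u)$ on $[t,t_k]$ in both directions of time, and subtract. The Laplacians cancel, leaving
$$2\big(F(X_{t_k})-F(X_t)\big)=\int_t^{t_k}\nabla F\,dB-\int_t^{t_k}\nabla F\,d\bar B+\int_t^{t_k}\nabla F\,\big(2f(u,X_u)-\xi_u\big)\,du.$$
Only $\nabla F$ appears. Mollifying $F$, with the process fixed, extends the identity to $C^1$ functions with bounded gradient. With $\mathsf N=\int_t^{t_k}\nabla f^\top dB$, set
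$$\overrightarrow a_t=\mathsf N-\tfrac12\int\nabla F\,dB,\qquad \overleftarrow a_t=\xi_{t_k}-\xi_t-\mathsf N+\tfrac12\int\nabla F\,d\bar B,\qquad a_t^0=-\tfrac12\int\nabla F\,(2f-\xi)\,du.$$
Lemma 4.1(i) with $\theta\equiv1$ shows that $\mathbb E[\overleftarrow a_t\mid\mathcal G_{t_k}]=0$. The other claims follow from the Itô isometry, (A2) and $\|X_t-X_{t_k}\|\le2\sqrt{\bar dh_k}$. ∎

**Proof of Lemma 4.4.** Each layer is $q$-Lipschitz, and $|z^l|+B_e\le q^l(|x|+B_e)$. Suppose all matrices of two networks differ by at most $\varepsilon'B_\Theta$. Then their states satisfy
$$|z^l-\bar z^l|\le q|z^{l-1}-\bar z^{l-1}|+2\varepsilon'q^l(|x|+B_e).$$
So the outputs differ by at most $2\varepsilon'Lq^L(1+B_e)(1+|x|)$. The parameter set is a norm ball in $\mathbb R^P$, and therefore has an $\varepsilon'B_\Theta$-net of size at most $(1+2/\varepsilon')^P$. ∎
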